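# On the least attainable bias in the skew normal model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shape parameter $\alpha$ of the skew normal model is hard to estimate near symmetry. Zhang and Wang (2024) proposed a cross-validated penalised likelihood to lower the bias and standard error there. We determine how far any method can lower the bias when $|\alpha|$ is bounded. For sample size $n$ and variance at most $Nn^{-1/3}$, with $N$ between a constant and $e^{cn}$, we find the exact order of the least worst-case bias. We show that this is also the order of the minimax error for the average shape of $N$ independent samples. The order is $n^{-1/6}(\log N)^{-p}$, where $p=1/6$ for $N\le n^{1/3}$, $p=1/2$ for $n^{1/3+\epsilon}\le N\le n^{2/3}$ and $p=5/6$ for $N\ge n^{2/3+\epsilon}$. Both transitions are also resolved up to constants. They come from the sample kurtosis and are missed by the normal approximation in the centred parametrisation. Truncated penalised estimators kept within $O(n^{-1/6})$ of the moment estimate have worst-case bias of order $n^{-1/6}$, however they are tuned.

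## 1. Introduction

Skewness is often estimated for many units at once and then summarised. Zhang and Wang (2024), for example, fit a skew normal distribution to each of $N=227$ anti-cancer drugs, using the log-IC50 values of $n=111$ cell lines. They cluster the drugs, report the cluster centres, and suggest judging a new drug against the mean skewness of a cluster. Averaging over drugs reduces the variance of the estimated shapes but leaves their bias. The accuracy of such a summary therefore depends on how small the bias can be made, even at a large cost in variance.

The skew normal family of Azzalini (1985) has singular Fisher information at shape $\alpha=0$. The estimation rate there is $n^{-1/6}$ (Rotnitzky et al., 2000; Chiogna, 2005; Hallin and Ley, 2014). Sartori (2006) and Azzalini and Arellano-Valle (2013) modified the likelihood using the bias reduction of Firth (1993). Zhang and Wang (2024) chose the coefficient of the maximum penalised likelihood estimator (MPLE) by cross-validation. Their theorem on asymptotic unbiasedness concerns a fixed $\alpha\ne0$, and leaves open how small the bias can be uniformly near symmetry.

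Two lines of earlier work bear on this question. The first concerns singular models and lower bounds. Liu and Brown (1993) showed that singular problems admit no unbiased estimator of finite variance. Derumigny and Schmidt-Hieber (2023) gave general bias–variance inequalities, and Polyanskiy and Wu (2019) linked this trade-off to minimax bounds by duality. Ho and Nguyen (2019) derived rates for skew normal mixtures, and Yang and Wu (2026) derived exact minimax constants near non-identification. These results do not give the least bias in the present model.

The second line concerns non-smooth functionals of normal means (Lepski et al., 1999; Cai and Low, 2011; Collier et al., 2020). In the centred parametrisation the skewness index is observed with approximately normal error, and $\alpha$ behaves like its cube root. Collier et al. (2020) proved that the average absolute cube root of $N$ normal means, each observed with variance $1/n$, has minimax error of order $(n\log N)^{-1/6}$. One would expect the same rate here.

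Our contribution has two parts. First, we prove lower bounds for the bias of every estimator under a variance constraint, and for the error of every estimator of the average shape. Second, for bounded $|\alpha|$ and $N$ between a constant and $e^{cn}$, we construct an estimator that attains both bounds up to constants, with location and scale unknown. The expected rate turns out to be right only until $N$ is about $n^{1/3}$. The true rate gains a factor $(\log N)^{1/3}$ beyond $n^{1/3}$, and gains it again beyond $n^{2/3}$.

We borrow polynomial approximation, moment-matching priors and products of independent copies from the second line of work. The use of Blaschke products for polynomials with missing powers is classical (Newman, 1974). The new point is that the powers fall into three classes with different statistical costs, and each class must be cut at its own degree.

Section 2 defines the rate and the estimator. Section 3 states the results and Section 4 discusses their scope. All proofs are in the Appendix.

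## 2. Methodology

We first write the model in a form suited to cumulants. We then define the rate and build the estimator.

### 2.1. Location-scale model

Let $Z_0,Z$ be independent standard normals. Put $v=\sqrt{1-2/\pi}$ and $X=(|Z_0|-\sqrt{2/\pi})/v$. A skew normal variable with mean $\mu$, standard deviation $\sigma$ and shape $\alpha$ has the representation

$$
Y=\mu+\sigma\big(tX+\sqrt{1-t^2}\,Z\big),\qquad \alpha=g(t)=\frac{t}{v\sqrt{1-t^2}},\qquad |t|<1 .
$$

We have $g(t)=\sum_{l\text{ odd}}g_lt^l$ with $0<g_l\le g_1=1/v$. The third and fourth cumulants of $Y$ are $\kappa_3\sigma^3t^3$ and $\kappa_4\sigma^4t^4$, where

$$
\kappa_3=\frac{4-\pi}{2}\,\frac{(2/\pi)^{3/2}}{v^3}>0,\qquad \kappa_4=2(\pi-3)\,\frac{(2/\pi)^2}{v^4}>0 .
$$

In particular, Pearson's skewness index is $\gamma_1=\kappa_3t^3$.

Fix $A>0$, and put $t_A=g^{-1}(A)$ and

$$
\Omega=\{(\mu,\sigma,\alpha):\mu\in\mathbb R,\ \sigma>0,\ |\alpha|\le A\}.
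$$

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they and the constants in $\asymp$ depend at most on $A$. We write $[x]_b$ for $x$ truncated to $[-b,b]$, and $r(k)\in\{0,1,2\}$ for the remainder of $k$ modulo $3$.

### 2.2. The rate

For integers $n\ge1$ and $N\ge3$, let

$$
L=\log N,\qquad \psi(d)=d\{1+\log(1\vee L/d)\},\quad d>0 .
$$

The function $\psi$ is continuous and strictly increasing. It satisfies $\psi(L)=L$, and $\psi(d)\ge d\vee\log(eL)$ for $d\ge1$. Define

$$
D_r=\min\Big\{d\ge1:\ \psi(d)\ge L-\frac r3\log n\Big\},\qquad r=0,1,2,
$$

so that $L=D_0\ge D_1\ge D_2\ge1$. Our rate is

$$
\rho=\rho(n,N)=\Big(1\wedge\frac Ln\Big)^{1/6}(D_0D_1D_2)^{-1/3}. \tag{1}
$$

It satisfies

$$
n^{-1/6}L^{-1}\le(1\wedge L/n)^{1/6}L^{-1}\le\rho\le(nL)^{-1/6}. \tag{2}
$$

The idea behind (1) is as follows. For $|t|$ up to about $(L/n)^{1/6}$, we replace $g(t)$ by an odd polynomial that can be estimated from cumulants. The power $t^k$ is a product of third cumulants and $r(k)$ fourth cumulants. At this scale the fourth cumulant is much smaller than its standard error, and each such factor multiplies the variance by roughly $n^{1/3}$. A variance budget of $Nn^{-1/3}$ then pays for the powers with $r(k)=r$ up to a degree of order $D_r$. These powers reduce the approximation error by a factor $D_r^{-1/3}$.

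### 2.3. Polynomials with missing powers

For a finite, possibly empty, set $\Lambda$ of odd integers $k\ge3$, let

$$
B(z)=\prod_{k\in\Lambda}\frac{k-z}{k+z},\qquad \beta=B(1).
$$

For odd $l\ge1$ and $k\in\Lambda$, put

$$
p_{lk}=\mathbf 1\{l=k\}\ \text{ if } l\in\Lambda,\qquad
p_{lk}=\frac{2lB(l)}{(l^2-k^2)B'(k)}\ \text{ if } l\notin\Lambda. \tag{3}
$$

Lemma A.1 shows that $\sum_{k\in\Lambda}p_{lk}x^k$ approximates $x^l$ on $[-1,1]$ to within $|B(l)|$.

### 2.4. Bias-reduced estimation

Suppose $L\le c_*n$, where $c_*=c_*(A)\in(0,1)$ is a small constant. Let $J$ be the least odd integer with $J\ge L$, and put

$$
m=\lfloor n/(3J)\rfloor,\qquad T=(C_1/m)^{1/6}.
$$

Here $C_1\ge1$ is a large absolute constant, fixed in the proof. For small $c_*$ we have $m\ge4$, $T\le1/2$ and $T\asymp(L/n)^{1/6}$. Take

$$
\Lambda=\Big\{k\ge3\text{ odd}:\ k\ne5,\ 12\psi(k)\le L-\frac{r(k)}3\log n\Big\},\qquad
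q_k=\sum_{l\text{ odd}}g_lT^lp_{lk}. \tag{4}
$$

Every $k\in\Lambda$ is at most $L$ and can be written as $k=3j+4r(k)$ with $j\ge1$. Fix $t_2\in(t_A,1)$ and let $h(\gamma)=g([\gamma^{1/3}]_{t_2})$, using the real cube root.

Take three disjoint parts of the sample, each made of $J$ blocks of size $m$. For a block, let $k_3,k_4$ denote Fisher's unbiased estimators of the third and fourth cumulants.

**Step 1.** Compute the unbiased sample variance $s^2$ of the first part.

**Step 2.** On block $b$ of the second part, compute $U_b'=k_3/(\kappa_3s^3T^3)$. Let $\mathcal E$ be the event that the median of $U'_1,\dots,U'_J$ lies in $[-1/2,1/2]$.

**Step 3.** On block $b$ of the third part, compute $U_b=k_3/(\kappa_3s^3T^3)$ and $W_b=k_4/(\kappa_4s^4T^4)$. For $k=3j+4r\in\Lambda$ with $r=r(k)$, set

$$
M_k=\prod_{b=1}^{j}U_b\prod_{b=j+1}^{j+r}W_b .
$$

**Step 4.** With $\bar U$ the mean of $U_1,\dots,U_J$, set

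$$
a_{\rm near}=\sum_{k\in\Lambda}q_kM_k,\qquad a_{\rm far}=h(T^3\bar U),\qquad
a=a_{\rm near}\mathbf 1_{\mathcal E}+a_{\rm far}\mathbf 1_{\mathcal E^c}.
$$

The estimator is $\tilde\alpha_N=[a]_{A+nN}$. It uses one sample of size $n$, and $N$ acts as a tuning constant.

## 3. Asymptotic theory

We begin with the bias and the mean squared error of this estimator.

**Proposition 3.1.** *For $3\le N\le e^{c_*n}$,*

$$
\sup_\Omega|E\tilde\alpha_N-\alpha|\le C\rho(n,N),\qquad
\sup_\Omega E(\tilde\alpha_N-\alpha)^2\le CN\rho(n,N)^2 .
$$

The next theorem shows that this bias cannot be improved. The lower bound treats $\mu$ and $\sigma$ as known, and constrains the variance only at the normal distribution. The bias is taken to be infinite if the expectation does not exist.

**Theorem 3.1.** *(i) Let $n\ge1$ and $N\ge3$. If an estimator $\hat a$ based on $n$ observations has variance at most $Nn^{-1/3}$ at $(\mu,\sigma,\alpha)=(0,1,0)$, then*

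$$
\sup_{|\alpha|\le A}|E_{(0,1,\alpha)}\hat a-\alpha|\ge c\,\rho(n,N).
$$

*(ii) There is $N_0=N_0(A)$ such that, for $N_0\le N\le e^{c_*n}$, the estimator $\tilde\alpha_N$ has variance at most $Nn^{-1/3}$ and absolute bias at most $C\rho(n,N)$ throughout $\Omega$.*

Taking $N$ of order $n^{1/3}$ shows that the least worst-case bias among estimators of bounded variance has order $(n\log n)^{-1/6}$.

We next apply the theorem to the MPLE. Let $\hat\gamma_1$ be the sample skewness. When $|\hat\gamma_1|<\kappa_3$, the moment estimate of $\theta=\operatorname{arcsinh}\alpha$ is

$$
\theta^{(0)}=\operatorname{arcsinh}g\big((\hat\gamma_1/\kappa_3)^{1/3}\big).
$$

Zhang and Wang (2024, Section 2.4) maximise the penalised likelihood over a set on which $|\theta-\theta^{(0)}|\le c_\theta n^{-1/6}$. This constraint alone limits the bias, whatever penalty and tuning rule are applied to the sample. We truncate the estimator so that its moments exist.

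**Proposition 3.2.** *Fix $c_\theta>0$ and $A'\ge A$. Let $\hat\alpha$ be an estimator from one sample of size $n\ge3$, with $|\operatorname{arcsinh}\hat\alpha-\theta^{(0)}|\le c_\theta n^{-1/6}$ whenever $\theta^{(0)}$ is defined. Then*

$$
\sup_{|\alpha|\le A}\big|E_{(0,1,\alpha)}[\hat\alpha]_{A'}-\alpha\big|\asymp n^{-1/6},
$$

*with constants depending only on $A$, $A'$ and $c_\theta$.*

Now suppose that we observe $N$ independent samples of size $n$, with parameters $(\mu_i,\sigma_i,\alpha_i)\in\Omega$. For $\bar\alpha=N^{-1}\sum_i\alpha_i$, define

$$
\mathcal R(n,N)=\inf_{\hat a}\ \sup_{\Omega^N}\ \{E(\hat a-\bar\alpha)^2\}^{1/2},
$$

where $\hat a$ ranges over all functions of the $nN$ observations.

**Theorem 3.2.** *For all $n\ge1$ and $N\ge3$, we have $\mathcal R(n,N)\ge c\rho(n,N)$. For $3\le N\le e^{c_*n}$,*

$$
\mathcal R(n,N)\asymp\rho(n,N),
$$

*and this order is attained by averaging $\tilde\alpha_N$ over the samples.*

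For $0<x\le1$ we have $\psi(xL)=Lx\log(e/x)$. Hence $D_r\asymp L$ when $N\ge n^{r/3+\epsilon}$, while $D_r=1$ when $N\le n^{r/3}$. For each fixed $\epsilon>0$, the theorem therefore gives three regimes, with constants depending on $A$ and $\epsilon$.

| Number of samples | Order of $\mathcal R(n,N)$ |
|---|---|
| $3\le N\le n^{1/3}$ | $n^{-1/6}(\log N)^{-1/6}$ |
| $n^{1/3+\epsilon}\le N\le n^{2/3}$ | $n^{-1/6}(\log N)^{-1/2}$ |
| $n^{2/3+\epsilon}\le N\le e^{c_*n}$ | $n^{-1/6}(\log N)^{-5/6}$ |

Here $n$ is large enough that $n^{2/3}\le e^{c_*n}$. Formula (1) also covers the gaps between the rows. For example, $\log(eL)\le\psi(d)\le d\log(eL)$ for $d\ge1$. So along a sequence with $N\le e^{c_*n}$, the minimax error is $o\{(n\log N)^{-1/6}\}$ if and only if

$$
\log(N/n^{1/3})\big/\log(e\log N)\to\infty .
$$

By Proposition 3.2, an average of separately fitted and truncated MPLEs has worst-case error at least $cn^{-1/6}$ for every $N$. The logarithmic factors in the table measure exactly how far that error can be improved.

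Finally, the gains in the last two rows are unavailable if each sample is replaced by the usual normal approximation to its skewness.

**Proposition 3.3.** *Suppose that we observe only independent normal variables with means $\kappa_3t_i^3$ and variance $6/n$, where $|t_i|\le t_A$ for $1\le i\le N$. For $3\le N\le e^n$, every estimator of $N^{-1}\sum_ig(t_i)$ has worst-case root mean squared error at least $c(n\log N)^{-1/6}$.*

## 4. Discussion and Conclusion

For bounded shape, and over the stated ranges of $N$, we have found the order of the least bias under a variance constraint and of the minimax error for an average shape. Cross-validation may change the constants in the error of an MPLE. It cannot give a uniformly smaller order of bias while the variance stays of order $n^{-1/3}$.

When $\alpha$ is of order $n^{-1/6}$, the kurtosis of one sample carries asymptotically negligible information. Across many samples it changes the minimax rate twice. Cumulants beyond the fourth bring no further gain in order, since the estimator does not use them and the lower bounds apply to the full data.

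These are results about rates, and they rely on the model being exact. Our constants are far from optimal. For the IC50 dimensions $n=111$ and $N=227$, the set in (4) is empty, so we claim no numerical improvement on those data. Sharp constants and unbounded shapes are not treated. For $N>e^{c_*n}$ we have proved only the lower bounds.

## Appendix: Proofs

We first prove three lemmas. The first is classical in substance (Newman, 1974). We give a proof because we need its moment formula and its coefficient bound.

**Lemma A.1.** *Let $\Lambda$, $B$, $\beta$ and $p_{lk}$ be as in Section 2.3.*

*(a) For every integer $l\ge1$, $|B(l)|\le1\wedge l^2\beta$.*

*(b) There is a signed measure $\nu$ on $[-1,1]$, of total variation at most $1$, whose moments $\nu_l=\int x^l\,d\nu$ vanish for even $l\ge0$ and equal $B(l)/\{4(1+l)^2\}$ for odd $l$.*

*(c) For odd $l$, we have $|x^l-\sum_{k\in\Lambda}p_{lk}x^k|\le|B(l)|$ on $[-1,1]$. Also $|p_{lk}|\le k(2eK/k)^{2k}$, where $K=\max\Lambda$.*

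*Proof.* (a) Every factor of $B(l)$ has modulus at most $1$, and a factor with $k>l$ is at most $(k-1)/(k+1)$. Hence

$$
|B(l)|\le\beta\prod_{k=2}^l\frac{k+1}{k-1}=\beta\,\frac{l(l+1)}2\le l^2\beta .
$$

(b) The rational function $F(z)=B(z)/(1+z)^2$ vanishes at infinity and has its poles in $(-\infty,-1]$. By partial fractions, $F(z)=\int e^{-zy}f(y)\,dy$ for $\operatorname{Re}z\ge0$, where $f$ is real, supported on $[0,\infty)$ and exponentially decaying.

Put $y_0=\sum_{k\in\Lambda}2/k$. The Fourier transform of $f(\cdot+y_0)$ is

$$
e^{i\omega y_0}F(i\omega)=\frac{e^{i\vartheta(\omega)}}{(1+i\omega)^2},\qquad
\vartheta(\omega)=2\sum_{k\in\Lambda}\Big(\frac\omega k-\arctan\frac\omega k\Big).
$$

We have

$$
0\le\vartheta'(\omega)=\sum_{k\in\Lambda}\frac{2\omega^2}{k(k^2+\omega^2)}\le|\omega|\sum_{k\in\Lambda}k^{-2}\le|\omega| .
$$

So the transform has modulus $(1+\omega^2)^{-1}$, and its derivative has modulus at most $3(1+\omega^2)^{-1/2}$. The Cauchy–Schwarz inequality and Plancherel's theorem give

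$$
\Big(\int|f|\Big)^2\le\pi\int\{1+(y-y_0)^2\}f(y)^2\,dy\le\frac12\Big(\frac\pi2+9\pi\Big)<16 .
$$

Map the measure $f(y)\,dy/4$ to $(0,1]$ by $x=e^{-y}$. Its $l$th moment is $F(l)/4$. Let $\nu$ be half the difference between this measure and its reflection about zero.

(c) The case $l\in\Lambda$ is immediate. Otherwise, for $0<x\le1$, consider

$$
z\mapsto\frac{2lB(l)\,x^z}{(z^2-l^2)B(z)} .
$$

In the right half-plane this function is $O(|z|^{-2})$ at infinity. Its residues there are $x^l$ at $l$ and $-p_{lk}x^k$ at each $k\in\Lambda$. On the imaginary axis $|B|=|x^z|=1$. The sum of the residues therefore has modulus at most

$$
\frac1{2\pi}\int\frac{2l|B(l)|}{\omega^2+l^2}\,d\omega=|B(l)| .
$$

Oddness extends the bound to $[-1,1]$. Since $|l^2-k^2|\ge2l$,

$$
|p_{lk}|\le\frac1{|B'(k)|}\le2k\prod_{1\le j\le K,\ j\ne k}\frac{j+k}{|j-k|}
=\frac{(K+k)!}{k!\,(k-1)!\,(K-k)!}\le k\Big(\frac{2eK}k\Big)^{2k}.\qquad\square
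$$

We record two estimates for $B$. For $1\le x\le y$, the sum of $1/k$ over the integers $k\in(x,y]$ in one residue class modulo $6$ is $\frac16\log(y/x)+O(1)$. The odd integers with a given $r(k)$ form one such class. Since $\log\{(k+1)/(k-1)\}=2/k+O(k^{-3})$, it follows that

$$
\Lambda=\{k\ge3\text{ odd}:k\le K_{r(k)}\}\quad\Longrightarrow\quad\beta\asymp\prod_{r=0}^2(1\vee K_r)^{-1/3}. \tag{5}
$$

Next, if $\Lambda$ contains all odd multiples of $3$ up to $L$, then

$$
|B(l)|\le C^l(1\wedge l/L)^{l/3},\qquad l\ge1. \tag{6}
$$

For $l\ge L$ this follows from Lemma A.1(a). For $l<L$, keep only the factors with $k\equiv3\pmod 6$ and $l<k\le L$, and use $(k-l)/(k+l)\le e^{-2l/k}$. The constants in (5) and (6) are absolute.

Let $P_t$ be the law of $n$ observations with parameter $(0,1,g(t))$. Write $E_t$ for its expectation and $\ell_t=dP_t/dP_0$.

**Lemma A.2.** *For $|t|,|t'|\le1/2$, we have $E_0(\ell_t\ell_{t'})=1+\sum_{k\ge3}w_k(tt')^k$, where*

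$$
0\le w_k\le C^k\,n^{-r(k)/3}\,(1\vee n/k)^{k/3}.
$$

*Proof.* Let $\phi$ be the standard normal density. The density $f_t$ of one observation is at most twice a normal density with variance $1-t^2+t^2/v^2<2$. Hence $f_t/\phi\in L^2(\phi)$.

Let $H_k$ be the Hermite polynomials with generating function $e^{zx-z^2/2}$. The generating function gives

$$
EH_k\big(tX+\sqrt{1-t^2}Z\big)=t^kEH_k(X).
$$

Put $a_k=EH_k(X)/\sqrt{k!}$. Then $a_1=a_2=0$, because $X$ is standardised. Since $H_k(x)=E(x+iZ)^k$ and $X$ is sub-Gaussian,

$$
|a_k|\le E(|X|+|Z|)^k/\sqrt{k!}\le C^k .
$$

By Parseval's identity and independence,

$$
E_0(\ell_t\ell_{t'})=\Big\{1+\sum_{k\ge3}a_k^2(tt')^k\Big\}^n, \tag{7}
$$

and the series converges absolutely. The integer $k$ has fewer than $2^k$ compositions, so

$$
w_k=\sum_{1\le j\le k/3}\binom nj\sum_{\substack{k_1+\dots+k_j=k\\k_i\ge3}}\ \prod_{i=1}^ja_{k_i}^2\le C^k\max_{j\le k/3}\binom nj .
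$$

Write $r=r(k)$. If $k\le n$, the maximum is at $j=(k-r)/3\ge k/5$. It is at most

$$
(en/j)^j\le C^k(n/k)^{(k-r)/3}\le C^k2^kn^{-r/3}(n/k)^{k/3}.
$$

If $k>n$, the maximum is at most $2^k\le4^kn^{-r/3}$. $\square$

**Lemma A.3.** *Let $\nu$ be the measure of Lemma A.1 for $\Lambda=\{k\ge3\text{ odd}:k\le9D_{r(k)}\}$. Put $S=\tau(1\wedge L/n)^{1/6}$. There are absolute constants $\tau_0,c,C>0$ such that, for $0<\tau\le\tau_0$,*

$$
\Delta:=\int g(Sx)\,d\nu(x)\ge c\tau\rho,\qquad
\chi^2:=E_0\Big(\int\ell_{Sx}\,d\nu(x)\Big)^2\le\frac{C\tau^6}{NL^2}.
$$

*Proof.* Take $\tau_0\le1/3$. By Lemma A.1, $\nu_1=\beta/16$ and $|\nu_l|\le\beta/4$. Thus

$$
\Delta\ge g_1S\beta\Big\{\frac1{16}-\frac{S^2}{4(1-S^2)}\Big\}\ge\frac{S\beta}{32},
$$

and (5) gives the first bound.

Since $\nu_0=0$, Lemma A.2 gives $\chi^2=\sum_{k\ge3}w_kS^{2k}\nu_k^2$. Writing $r=r(k)$, only odd $k>9D_r$ contribute. Use (6) together with $(1\vee n/k)(1\wedge L/n)\le1\vee L/k$ to obtain

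$$
w_kS^{2k}\nu_k^2\le(C\tau^2)^kn^{-r/3}(1\wedge k/L)^{k/3}.
$$

For $k>9D_r$,

$$
(1\wedge k/L)^{k/3}\le(9e)^{k/3}e^{-3\psi(k/9)}\le(9e)^{k/3}e^{-3\psi(D_r)}\le(9e)^{k/3}\frac{n^{r/3}}{NL^2}.
$$

The last step uses $\psi(D_r)\ge L-(r/3)\log n$ once and $\psi(D_r)\ge\log L$ twice. Hence $\chi^2\le(NL^2)^{-1}\sum_{k\ge3}(C\tau^2)^k$, which gives the second bound for small $\tau_0$. $\square$

### Proof of Proposition 3.1

*The polynomial.* Let $\Lambda$ be the set in (4). If $D_r>1$, then $\psi(D_r)=L-(r/3)\log n$. Since $D_r\le L$,

$$
\psi(D_r/100)\le\frac{1+\log100}{100}\,\psi(D_r)\le\frac{\psi(D_r)}{12}.
$$

So $\Lambda$ contains every odd $k\ne5$ with $3\le k\le D_{r(k)}/100$. Adding elements to $\Lambda$ lowers $\beta$, and deleting $5$ multiplies it by $3/2$. By (5) and (2), and because $L\le n$,

$$
T\beta\le C\rho,\qquad T/L\le C\rho,\qquad 1/n\le\rho. \tag{8}
$$

Put $Q(x)=\sum_{k\in\Lambda}q_kx^k$. Lemma A.1 and $T\le1/2$ give

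$$
\sup_{|x|\le1}|Q(x)-g(Tx)|\le\sum_{l\text{ odd}}g_lT^ll^2\beta\le C\rho,\qquad
|q_k|\le CTk4^k(eL/k)^{2k}\le CTe^{4\psi(k)}. \tag{9}
$$

*Conditioning on the scale estimate.* Choose $t_1\in(t_A,t_2)$ and $\eta\in(0,1/2]$ with $t_A(1-\eta)^{-1/2}\le t_1$. Put $R=s^2/\sigma^2$ and $\mathcal G=\{|R-1|\le\eta\}$. The first part of the sample has at least $n/6$ observations, and $(Y-\mu)/\sigma$ is sub-Gaussian uniformly in $t$. Hence, using Bernstein's inequality for the last bound,

$$
ER=1,\qquad\operatorname{var}R\le C/n,\qquad P(\mathcal G^c)\le Ce^{-c_1n}, \tag{10}
$$

where $c_1>0$ depends only on $\eta$. We require $c_*\le c_1/4$.

Fix an outcome of the first part in $\mathcal G$, and denote conditional quantities by a star. Put $u=tR^{-1/2}$ and $x=u/T$, so that $|u|\le t_1$.

The statistics $k_3$ and $k_4$ are location-invariant U-statistics, with variances at most $C\sigma^6/m$ and $C\sigma^8/m$ for an absolute $C$. As $s^2\ge\sigma^2/2$, we can fix $C_1$ so large that

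$$
E^*U_b=x^3,\quad\operatorname{var}^*U_b\le\frac1{250},\qquad
E^*W_b=x^4,\quad\operatorname{var}^*W_b\le T^{-2}\le n^{1/3}.
$$

The variables $U_b'$ have the same conditional law as $U_b$. Different blocks are conditionally independent. In particular, $\mathcal E$ is conditionally independent of $(a_{\rm near},a_{\rm far})$.

*The near estimator.* We have $E^*M_k=x^k$, so $E^*a_{\rm near}=Q(x)$. Also

$$
E^*M_k^2\le(x^6+1)^j(x^8+n^{1/3})^r\le2^kn^{r/3}(1\vee|x|)^{2k}.
$$

By (4), each $k\in\Lambda$ satisfies

$$
n^{r/6}e^{4\psi(k)}\le\sqrt N e^{-2\psi(k)}\le\sqrt Ne^{-k}/L .
$$

Minkowski's inequality, (9) and $\sum_k(\sqrt2/e)^k<\infty$ now give

$$
|Q(x)|\le(E^*a_{\rm near}^2)^{1/2}\le C\sqrt N\,(T/L)\,(1\vee|x|)^L. \tag{11}
$$

*The far estimator.* The function $h$ is Hölder continuous of order $1/3$ on $\mathbb R$. On $0<|\gamma|<t_2^3$ we have $|h'(\gamma)|\le C|\gamma|^{-2/3}$ and $|h''(\gamma)|\le C|\gamma|^{-5/3}$. Consequently

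$$
|h(\gamma+\delta)-h(\gamma)-h'(\gamma)\delta|\le C|\gamma|^{-5/3}\delta^2,\qquad0<|\gamma|\le t_1^3,\ \delta\in\mathbb R .
$$

When $|\delta|$ is below a small fixed multiple of $|\gamma|$, this is Taylor's theorem. Otherwise it follows from the Hölder bound and the bound on $h'$.

The variable $T^3\bar U$ has conditional mean $u^3$ and conditional variance at most $T^6/L$. Also $h(u^3)=g(u)$. Therefore

$$
E^*\{a_{\rm far}-g(u)\}^2\le CT^2\ \text{ for all }x,\qquad
|E^*a_{\rm far}-g(u)|\le CT/L\ \text{ for }|x|>1/2. \tag{12}
$$

*The switch.* If the median is at distance at least $d\ge3/8$ from $x^3$, then so are more than half of the $U_b'$. By Chebyshev's inequality and a union bound, this has probability at most $2^J(250d^2)^{-J/2}$. Take $d=3/8$ when $|x|\le1/2$, and $d=|x|^3/2$ when $|x|>1$. As $J\ge L$,

$$
P^*(\mathcal E^c)\le N^{-1}\ \text{ for }|x|\le1/2,\qquad
P^*(\mathcal E)\le N^{-1}|x|^{-3L}\ \text{ for }|x|>1. \tag{13}
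$$

*Conditional bias and error.* We have

$$
E^*a-g(u)=P^*(\mathcal E)\{Q(x)-g(Tx)\}+P^*(\mathcal E^c)\{E^*a_{\rm far}-g(u)\}.
$$

For $|x|\le1$, the first term is $O(\rho)$ by (9). For $|x|>1$, it is $O(T/L)$ by (11), (13) and $|g(u)|\le CT|x|$. The second term is $O(T/L)$ for $|x|>1/2$ by (12). For $|x|\le1/2$, it is $O(T/N)$ by (12) and (13).

Similarly,

$$
E^*\{a-g(u)\}^2\le CP^*(\mathcal E)\Big\{\frac{NT^2}{L^2}(1\vee|x|)^{2L}+T^2x^2\Big\}+CT^2\le\frac{CNT^2}{L^2},
$$

by (13) and $N\ge L^2$. With (8), we have shown that on $\mathcal G$

$$
|E^*a-g(u)|\le C\rho,\qquad E^*\{a-g(u)\}^2\le CN\rho^2. \tag{14}
$$

*Removing the conditioning.* The map $R\mapsto g(tR^{-1/2})$ has two uniformly bounded derivatives on $|R-1|\le\eta$. Moreover,

$$
|E(R-1)\mathbf 1_{\mathcal G}|=|E(R-1)\mathbf 1_{\mathcal G^c}|\le\operatorname{var}(R)/\eta .
$$

By (10), both $|E\{g(u)-\alpha\}\mathbf 1_{\mathcal G}|$ and $E\{g(u)-\alpha\}^2\mathbf 1_{\mathcal G}$ are at most $C/n$. Since $1/n\le\rho$ and $1/n\le N\rho^2$, (14) yields

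$$
|E(a-\alpha)\mathbf 1_{\mathcal G}|\le C\rho,\qquad E(a-\alpha)^2\mathbf 1_{\mathcal G}\le CN\rho^2 .
$$

Truncation does not increase $|a-\alpha|$, and $|\tilde\alpha_N-a|\le(a-\alpha)^2/(nN)$. So both bounds hold with $\tilde\alpha_N$ in place of $a$. Finally,

$$
E(\tilde\alpha_N-\alpha)^2\mathbf 1_{\mathcal G^c}\le Cn^2e^{2c_*n-c_1n}\le C/n^2\le C\rho^2 .
$$

By the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes at most $C\rho$ to the bias. $\square$

### Proof of Theorem 3.1

(i) Apply Lemma A.3 with $g(\tau)\le A$. Let $b$ be the worst-case absolute bias of $\hat a$. Since $\nu$ has total mass zero,

$$
\int E_{Sx}\hat a\,d\nu(x)=E_0\Big\{(\hat a-E_0\hat a)\int\ell_{Sx}\,d\nu(x)\Big\}.
$$

Fubini's theorem applies because $\hat a\in L^2(P_0)$ and the $\ell_{Sx}$ are bounded in $L^2(P_0)$. By the Cauchy–Schwarz inequality and (2), the right side is at most

$$
\sqrt N\,n^{-1/6}\chi\le C\tau^3n^{-1/6}/L\le C\tau^3\rho .
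$$

As $\nu$ has total variation at most $1$, we obtain $c\tau\rho\le\Delta\le b+C\tau^3\rho$. A small fixed $\tau$ gives the claim.

(ii) By Proposition 3.1 and (2), the variance of $\tilde\alpha_N$ is at most $CN(nL)^{-1/3}$. This is at most $Nn^{-1/3}$ once $N$ exceeds a constant. $\square$

### Proof of Theorem 3.2

By Proposition 3.1 and independence, the average of the $N$ estimators has squared bias and variance at most $C\rho^2$. This proves the upper bound.

For the lower bound we use the standard testing inequality. If two laws have chi-squared divergence at most $1$, their total variation distance is at most $1/2$. For any statistic $\hat a$ and numbers $b_+,b_-$, testing at the midpoint then gives

$$
\max_\pm\{E_\pm(\hat a-b_\pm)^2\}^{1/2}\ge|b_+-b_-|/4. \tag{15}
$$

Take $\nu$ and $S$ from Lemma A.3, with $g(\tau)\le A$. The positive and negative parts $\nu^\pm$ have a common mass $p\le1/2$. Define the probability measures

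$$
\pi_\pm=\nu^\pm+(1-p)\delta_0,\qquad\bar P_\pm=\int P_{Sx}\,d\pi_\pm(x).
$$

Since $d\bar P_-/dP_0\ge1/2$, the chi-squared divergence of $\bar P_+$ from $\bar P_-$ is at most $2\chi^2$. For a small fixed $\tau$ this is at most $1/(2N)$. The divergence between the $N$-fold products is then at most $e^{1/2}-1<1$.

Draw $x_1,\dots,x_N$ independently from $\pi_\pm$, and set $(\mu_i,\sigma_i,\alpha_i)=(0,1,g(Sx_i))$. The prior means $b_\pm$ of $\bar\alpha$ differ by $\Delta$. Its prior standard deviations are at most $CS/\sqrt N$. By (15) and the triangle inequality,

$$
\mathcal R(n,N)\ge\Delta/4-CS/\sqrt N .
$$

We have $\Delta\ge c\tau\rho\ge cS/L$. So there is a constant $N_1$ such that the right side is at least $\Delta/8\ge c\rho$ for $N\ge N_1$.

For $3\le N<N_1$, compare all $t_i=0$ with all $t_i=\tau'n^{-1/6}$. By (7), the chi-squared divergence is at most $\exp(CN_1\tau'^6)-1$, which is at most $1$ for a small fixed $\tau'\le t_A$. Then (15) and (2) give $\mathcal R(n,N)\ge cn^{-1/6}\ge c\rho$. $\square$

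### Proof of Proposition 3.2

Constants here may also depend on $A'$ and $c_\theta$. The statistic $\hat\gamma_1$ is a Lipschitz function of the first three sample moments on a neighbourhood of fixed radius around their expectations. Chebyshev's inequality therefore gives

$$
E\{(\hat\gamma_1-\gamma_1)^2\wedge1\}\le C/n
$$

uniformly in $|\alpha|\le A$.

Consider the event $|\hat\gamma_1-\gamma_1|\le\kappa_3(t_2^3-t_A^3)$. Its complement has probability at most $C/n$. On the event, $\theta^{(0)}=\operatorname{arcsinh}h(\hat\gamma_1/\kappa_3)$ is defined and bounded. Since $h$ is Hölder of order $1/3$ and $\sinh$ is Lipschitz on bounded sets,

$$
\big|[\hat\alpha]_{A'}-\alpha\big|\le C|\hat\gamma_1-\gamma_1|^{1/3}+Cn^{-1/6}.
$$

Off the event the error is at most $A+A'$. By Jensen's inequality, the mean squared error is at most $Cn^{-1/3}$. This gives the upper bound on the bias. It also allows us to apply Theorem 3.1(i) with a constant $N$, and (2) then gives the lower bound. $\square$

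### Proof of Proposition 3.3

In this normal model,

$$
E_0(\ell_t\ell_{t'})=\exp\{n\kappa_3^2(tt')^3/6\}.
$$

Its coefficients satisfy $w_k\le C^k(n/k)^{k/3}$ when $r(k)=0$, and $w_k=0$ otherwise. Repeat the proof of Lemma A.3 with $D_1$ and $D_2$ replaced by $1$. The bound on $\chi^2$ is unchanged, because only terms with $r(k)=0$ occur. By (5),

$$
\Delta\ge cSL^{-1/3}=c\tau(nL)^{-1/6}.
$$

The lower bound argument for Theorem 3.2, including its two-point comparison for bounded $N$, now applies with $(nL)^{-1/6}$ in place of $\rho$. $\square$
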